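\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newproof{pf}{Proof}
\newproof{pot}{Proof of Theorem \ref{th:main}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}
\title{A recursively feasible Sequential Convex Programming procedure with almost sure convergence to second-order points and local minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A randomized sequential convex programming procedure for non-convex problems with linear equality constraints is presented. Procedures built on inner-convex approximations are known to converge to Karush-Kuhn-Tucker (KKT) points, but the limit can be a saddle point for an open set of initial guesses. Here a random convex quadratic is added to the convexified cost and the step is randomly shortened. Recursive feasibility and descent are preserved, and each iteration still solves one convex problem. For analytic problems with linearly independent or affine active constraints, and from every admissible initial guess that is not a KKT point and has a compact sublevel set, the iterates converge almost surely to a point that satisfies the weak second-order necessary condition. If the \L{}ojasiewicz exponent of the limit is $1/2$, the limit is a local minimizer and the rate is linear. This covers every quadratic program over a polytope. Strict complementarity is not assumed. Examples show that the condition on the exponent cannot be dropped.
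\end{abstract}
\end{frontmatter}

\section{Introduction}
An optimizer that runs on board a vehicle may be interrupted at any time. Its iterates should therefore be admissible, and each one should improve on the last. Sequential convex programming (SCP) has both properties when the non-convex functions are replaced by tangent convex upper bounds, called inner-convex approximations. The idea is due to Marks and Wright \cite{MW}. Virgili-Llop and Romano \cite{VR} developed it for trajectory optimization, and their main theorem asserts recursive feasibility, descent, and convergence to a locally optimal solution.

In that theorem, ``locally optimal'' means that the Karush-Kuhn-Tucker (KKT) conditions hold. Even this needs further hypotheses. Convergence of the costs does not by itself give convergence of the iterates, and the problem $\min\{x: x^2\le0\}$ has no KKT point. Bolte and Pauwels \cite{BP} proved that the whole sequence converges to a KKT point for semi-algebraic or analytic data, with strongly convex models and a constraint qualification. Later work gives rates, inexact versions and complexity bounds \cite{YPL,BDL,WZZ,XLP}. All these guarantees are of first order, so the limit may be a saddle point.

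Saddle avoidance has mostly been studied for other methods. Gradient-type methods avoid strict saddles when they are perturbed \cite{Pem}, randomly initialized \cite{Lee}, or applied to random coordinates \cite{CLL}. Perturbations have also been combined with successive convex approximation of the cost \cite{BRA}. The results of Davis and Drusvyatskiy \cite{DD} and of Qiu et al.\ \cite{QMMZ} allow constraints. They concern saddles that lie on an active manifold, which for a nonlinear program corresponds to strict complementarity. A recent result without that condition treats a method for sparse optimization \cite{Sparse}. Random initialization is not enough in general: projected gradient and proximal methods can converge to a strict saddle from a set of positive measure \cite{NLR,DD}.

Methods that compute directions of negative curvature reach the weak second-order condition \cite{FL}. The strong condition is harder to reach \cite{GT}. The methods of \cite{MOJ,NLR} approach it by solving non-convex quadratic subproblems, which are NP-hard in general.

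\subsection{Contributions}
We strengthen the conclusion of \cite[Theorem~1]{VR}, and of its rigorous versions, from first-order to second-order optimality and to local minimality. The procedure differs from the original one only in a randomization of the convexified cost. It accepts any inner-convex approximations with quadratic error, needs no second derivatives, and never rejects a step.

Our first result is that the limit almost surely satisfies the weak second-order condition. The constraints may be non-convex. The saddles may be degenerate, non-isolated, and without strict complementarity. The initial guess is fixed, and the problem is not perturbed.

Our second result is that the limit is almost surely a local minimizer whenever its \L{}ojasiewicz exponent is $1/2$. This also excludes saddles whose negative curvature appears only along one-sided directions. The exponent is $1/2$ for all quadratic programs, at all noncritical KKT points, and for generic costs. To our knowledge, neither result was available for SCP with inner-convex approximations.

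The proof does not use stable manifolds. It magnifies the problem around the iterates and shows that the set of points with vanishing escape probability is invariant along descent segments. An induction over finitely many length scales then handles degenerate saddles. Several ingredients are borrowed. Finite length follows the \L{}ojasiewicz approach used in \cite{BP}, Proposition~\ref{pr:gap} is a perturbed form of the error-bound argument of Luo and Tseng \cite{LT}, and the magnification is a form of second-order epi-convergence \cite[Chapter~13]{RW}. Deducing non-convergence from escape probabilities goes back at least to \cite{Pem}.

\subsection{Organization of the paper}
Section~\ref{sec:problem} fixes the problem class and the optimality conditions, and Section~\ref{sec:scp} describes the procedure. Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:apps} applies it and shows its limits.

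\section{Non-convex problems and their optimality conditions}\label{sec:problem}
We consider the following problem.

\medskip\noindent\textbf{Problem $P$.}
\begin{align*}
\text{minimize: }& f_0(x)\\
\text{subject to: }& f_i(x)\le0,\quad i=1,\dots,m,\\
& h(x)=0,\quad h\text{ affine}.
\end{align*}
We eliminate the equalities by taking coordinates on the affine subspace they define. From now on $x\in\R^n$ and only the inequalities remain. Let $\cD$ be the admissible set, $I(x)$ the set of constraints active at $x$, and $\cL(x,\nu)=f_0(x)+\sum_i\nu_if_i(x)$. For $x\in\cD$ put
\[
s(x)=\min\{\|\nabla_x\cL(x,\nu)\|:\ \nu\ge0,\ \nu_i=0\text{ for }i\notin I(x)\}.
\]
The KKT points are the zeros of $s$. Let $x_0$ be the initial guess, and assume the following.
\begin{itemize}
\item[(A1)] The $f_i$ are real analytic, $x_0\in\cD$ is not a KKT point, and $\Omega=\{x\in\cD:f_0(x)\le f_0(x_0)\}$ is compact.
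\item[(A2)] At each point of $\Omega$, either the active constraints have linearly independent gradients, or they are affine and all decrease strictly along some direction.
\end{itemize}
Every polytope satisfies (A2) once we work in its affine hull and drop the inequalities that are constant there.

Let $\bar x$ be a KKT point with multiplier $\bar\nu$. Write $a_i=\nabla f_i(\bar x)$ for $i\in I(\bar x)$, and
\[
H=\nabla^2_{x}\cL(\bar x,\bar\nu),\qquad q(d)=\tfrac12d^THd,\qquad
\cK=\{d:\ a_i^Td\le0\ (i\in I(\bar x)),\ \nabla f_0(\bar x)^Td=0\}.
\]
By (A2), $H$ does not depend on the choice of $\bar\nu$. The \emph{weak second-order condition} is that $q(d)\ge0$ whenever all $a_i^Td=0$. The \emph{strong second-order condition} is that $q\ge0$ on $\cK$. Both are necessary for a local minimizer. The point is \emph{noncritical} if $d=0$ is the only KKT point of $\min_{\cK}q$ (compare \cite{IS}). It has \emph{exponent} $\theta$ if, for some $C$,
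\begin{equation}\label{eq:loj}
|f_0(x)-f_0(\bar x)|^{\theta}\le C\,s(x)\qquad\text{for all }x\in\cD\text{ near }\bar x.
\end{equation}

\section{SCP with randomly weighted inner-convex approximations}\label{sec:scp}
Let $F_i(\cdot\,;y)$ denote the approximation of $f_i$ around $y\in\Omega$, for $i=0,\dots,m$.
\begin{itemize}
\item[(A3)] $F_i(x;y)$ is finite, convex in $x$ and Borel in $y$. For some constant $\Lambda$,
\[
F_i(x;y)\ge f_i(x)\ \text{ for all }x,\qquad F_i(x;y)\le f_i(x)+\Lambda\|x-y\|^2\ \text{ for }\|x-y\|\le1 .
\]
\end{itemize}
Then $F_i(\cdot\,;y)$ and $f_i$ have the same value and gradient at $y$, so $F_i$ is inner-convex in the sense of \cite{VR}. Quadratic upper bounds and linearized smooth difference-of-convex decompositions satisfy (A3). So do the Taylor-based approximations of polynomials in \cite{VR}.

Fix $\sigma>0$. Each iteration uses a \emph{draw} $(M,\tau)$, and the draws are independent and identically distributed. The symmetric matrix $M$ has a law with support $\{M\succeq\sigma\,\mathrm{Id}\}$. One example is $M=\sigma(\mathrm{Id}+GG^T)$, where $G$ is an $n\times n$ matrix of independent centered Gaussians of any positive variance. The number $\tau$ is uniform on $(0,1)$ and independent of $M$. Write $\|d\|_M^2=d^TMd$. At the iterate $y=x_k$ we solve one convex problem.

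\medskip\noindent\textbf{Problem $P_{\rm cvx}(y,M)$.}
\begin{align*}
\text{minimize: }& F_0(x;y)+\tfrac12\|x-y\|_M^2\\
\text{subject to: }& F_i(x;y)\le0,\quad i=1,\dots,m.
\end{align*}
This problem is strongly convex and $y$ is admissible for it. It therefore has a unique solution $\hat x$, which depends measurably on $(y,M)$ \cite[Chapter~14]{RW}. Put $d=\hat x-y$ and $\Delta=f_0(y)-F_0(\hat x;y)$, so that $\Delta\ge\frac12\|d\|_M^2$. The next iterate $x_{k+1}$ is
\begin{equation}\label{eq:step}
x^+=\hat x-\tau\,\frac{\|d\|_M^2}{4\Delta}\,d,
\end{equation}
with $x^+=y$ if $d=0$. The step is shortened by at most one half. The shortening serves only to prevent an exact landing on a saddle point.

Every run is a run of the Marks--Wright procedure. Indeed, if $d\neq0$ then $F_0(\hat x;y)<F_0(x^+;y)$, so any subgradient $\xi$ of $F_0(\cdot\,;y)$ at $x^+$ has $\xi^T(x^+-y)<0$. Set $M'=\xi\xi^T/|\xi^T(x^+-y)|$. Then $x^+$ minimizes the inner-convex approximation $F_0(x;y)+\frac12\|x-y\|^2_{M'}$, and it satisfies the convexified constraints.

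\section{Convergence to second-order points and local minimizers}\label{sec:main}
\begin{thm}\label{th:main}
Under (A1)--(A3), every convex problem in the sequence is feasible, every iterate lies in $\cD$, and
\[
f_0(x_{k+1})\le f_0(x_k)-\tfrac\sigma4\|x_{k+1}-x_k\|^2 .
\]
Moreover, the following hold with probability one.
\begin{itemize}
\item[(a)] The sequence has finite length and converges to a KKT point $x^\star$, with $\|x_k-x^\star\|=O(k^{-\alpha})$ for some $\alpha>0$.
\item[(b)] The point $x^\star$ satisfies the weak second-order condition.
\item[(c)] If $x^\star$ has exponent $1/2$, then it is a local minimizer of $P$, and $\|x_k-x^\star\|=O(\rho^k)$ for some $\rho<1$.
\end{itemize}
\end{thm}

Six propositions prepare the proof. The letters $c$ and $C$ denote positive constants that may change from line to line. A draw is called \emph{good} if $M\preceq2\sigma\,\mathrm{Id}$. This has probability $\pi_0>0$.

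\subsection{One iteration}
\begin{prop}\label{pr:step}
For every $y\in\Omega$, every draw and every $\nu\ge0$, we have $x^+\in\Omega$ and
\begin{gather}
f_0(x^+)+\tfrac14\|x^+-y\|_M^2\le f_0(y),\label{eq:descent}\\
\|x^+-y\|\le C\Big(\|\nabla_x\cL(y,\nu)\|+\big(\textstyle\sum_i\nu_i|f_i(y)|\big)^{1/2}\Big),\label{eq:short}
\end{gather}
where $C$ depends only on $\sigma$. Every $\bar x\in\Omega$ has a neighborhood and a constant $C$ such that, for $y\in\Omega$ and $z\in\cD$ in that neighborhood and for every draw,
\begin{equation}\label{eq:compare}
f_0(x^+)+\tfrac14\|x^+-y\|_M^2\le f_0(z)+\|z-y\|_M^2+C\|z-y\|^2+C\|M\|\,\|z-y\|^4 .
\end{equation}
\end{prop}
\begin{pf}
Let $V\le f_0(y)$ be the optimal value of $P_{\rm cvx}(y,M)$. Convexity and \eqref{eq:step} give $F_i(x^+;y)\le0$ for $i\ge1$ and $F_0(x^+;y)\le F_0(\hat x;y)+\frac14\|d\|_M^2$. Hence
\begin{equation}\label{eq:V}
F_0(x^+;y)+\tfrac14\|x^+-y\|_M^2\le V .
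\end{equation}
Since $f_i\le F_i$, this proves \eqref{eq:descent} and $x^+\in\Omega$. Now add $\sum_i\nu_iF_i(x^+;y)\le0$ to \eqref{eq:V} and bound each $F_i$ from below by its tangent at $y$. We get
\[
\tfrac\sigma4\|x^+-y\|^2\le\|\nabla_x\cL(y,\nu)\|\,\|x^+-y\|+\textstyle\sum_i\nu_i|f_i(y)|,
\]
which implies \eqref{eq:short}.

By (A2) there is a direction $v$ with $\nabla f_i^Tv\le-1$ near $\bar x$ for all $i\in I(\bar x)$. Put $\tilde z=z+4\Lambda\|z-y\|^2v$. In a small neighborhood $\|\tilde z-y\|\le2\|z-y\|$, so for $i\in I(\bar x)$,
\[
F_i(\tilde z;y)\le f_i(z)-4\Lambda\|z-y\|^2+\Lambda\|\tilde z-y\|^2\le0 .
\]
The other convexified constraints hold by continuity of the $f_i$ and (A3). Thus $V\le f_0(\tilde z)+\Lambda\|\tilde z-y\|^2+\|z-y\|_M^2+\|\tilde z-z\|_M^2$, and \eqref{eq:compare} follows from \eqref{eq:V}.\qed
\end{pf}

\subsection{Local coordinates and convergence of the iterates}
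Fix $\bar x\in\Omega$. From here on, the index $i$ runs over $I=I(\bar x)$. Let $A$ be the matrix with rows $a_i^T=\nabla f_i(\bar x)^T$. If the active constraints are affine, put $\psi(x)=x-\bar x$. Otherwise put
\[
\psi(x)=x-\bar x+A^T(AA^T)^{-1}\big(f_I(x)-A(x-\bar x)\big).
\]
In both cases $D\psi(\bar x)=\mathrm{Id}$ and $f_i=a_i^T\psi$. In the coordinates $u=\psi(x)$, restricted to a small ball around $0$, the problem is to minimize
\[
\varphi=f_0\circ\psi^{-1}-f_0(\bar x)\qquad\text{over the cone}\qquad\cC=\{u:Au\le0\}.
\]
We identify points with their coordinates. Up to bounded factors, $s$ equals $\dist(-\nabla\varphi(u),N_\cC(u))$, where $N_\cC$ is the normal cone. We write $s(u)$ for this distance. If $\bar x$ is a KKT point, then $\nabla^2\varphi(0)=H$. This is because $\cL(\cdot,\bar\nu)\circ\psi^{-1}$ is stationary at $0$ and differs from $\varphi$ by an affine function. Let $L>0$ bound $\|\nabla^2\varphi\|$ on the ball.

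By \cite[Theorem~3.1]{BDLew}, a subanalytic function that has a closed domain and is continuous on it satisfies the \L{}ojasiewicz subgradient inequality, with an exponent below one, near each critical point. Apply this to $\varphi$ on the intersection of $\cC$ with a closed ball. It shows that every KKT point in $\Omega$ satisfies \eqref{eq:loj} with some $\theta\in[\frac12,1)$.

For a small fixed $\kappa>0$, let $u'$ be the projection of $u-\kappa\nabla\varphi(u)$ onto $\cC$, and put
\[
r(u)=\|u'-u\|,\qquad\Gamma(u)=\varphi(u)-\varphi(u').
\]
The continuous function $r$ vanishes exactly at the KKT points. So the KKT points of $\Omega$ form a compact set, and by \eqref{eq:loj} the cost takes finitely many values on it. We call these the \emph{KKT values}. Since $(u-u')/\kappa-\nabla\varphi(u)\in N_\cC(u')$, for $\kappa\le1/L$ we have
\begin{equation}\label{eq:proj}
r(u)^2/(2\kappa)\le\Gamma(u)\le Cr(u),\qquad s(u')\le Cr(u).
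\end{equation}

\begin{prop}\label{pr:good}
If $\kappa$ is small, then for $u\in\cC$ near $0$ a good draw lowers the cost by at least $\Gamma(u)/2$. If $\bar x$ is not a KKT point, then $\Gamma(u)\ge c$. If it is a KKT point with exponent $\theta\ge\frac12$, then $\Gamma(u)\ge c\max\{\varphi(u),0\}^{2\theta}$.
\end{prop}
\begin{pf}
Inequality \eqref{eq:compare} with $z=u'$ gives $\varphi(u^+)\le\varphi(u')+Cr(u)^2$, with $C$ independent of $\kappa$. Take $\kappa\le1/(4C)$ and use \eqref{eq:proj}. The second claim follows by continuity. For the third, \eqref{eq:loj} and \eqref{eq:proj} give $\varphi(u)\le\Gamma(u)+Cr(u)^{1/\theta}\le C\,\Gamma(u)^{1/(2\theta)}$.\qed
\end{pf}

\begin{prop}\label{pr:conv}
Almost surely, no iterate is a KKT point and statement (a) holds. Moreover, in the coordinates at $x^\star$ there is $\gamma>0$ such that $\|u_k\|\le r(u_k)^\gamma$ for infinitely many $k$, where $u_k=\psi(x_k)$.
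\end{prop}
\begin{pf}
If $d=0$, then \eqref{eq:compare} gives $f_0(y)\le f_0(z)+O(\|z-y\|^2)$ for $z\in\cD$ near $y$. In the coordinates at $y$ this forces $s(y)=0$. So if $y$ is not a KKT point, then $d\ne0$ and $f_0(\hat x)<f_0(y)$. The analytic function $f_0$ is then non-constant on the segment $[y,\hat x]$ and takes KKT values at finitely many of its points. The point \eqref{eq:step} almost surely misses them. By induction, almost surely no iterate is a KKT point.

Fix such a run in which the good draws have asymptotic frequency $\pi_0$. Put $e_k=f_0(x_k)-\lim_jf_0(x_j)>0$. Cover the compact set of cluster points by finitely many neighborhoods from Proposition~\ref{pr:good}, each centered at a cluster point. For some $\theta\in(\frac12,1)$ and all large $k$, a good draw gives $e_{k+1}\le e_k-ce_k^{2\theta}$. It therefore raises $e_k^{1-2\theta}$ by at least $c(2\theta-1)$. Hence $e_k=O(k^{-1/(2\theta-1)})$, and $k^\beta e_k\to0$ for some $\beta>1$.

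Let $E_k=\max_{j\ge k}j^\beta e_j$. Apply \eqref{eq:descent} and the Cauchy--Schwarz inequality on the blocks $[2^lk,2^{l+1}k)$:
\[
\sum_{j\ge k}\|x_{j+1}-x_j\|\le C\sum_{l\ge0}\big(2^lk\,e_{2^lk}\big)^{1/2}\le C\big(E_kk^{1-\beta}\big)^{1/2}.
\]
This gives finite length and the rate. The limit is a KKT point, since otherwise infinitely many good draws would each lower the cost by a fixed amount.

Since $k^\beta e_k$ is positive and tends to zero, $E_k=k^\beta e_k\le1$ for infinitely many $k$. For these $k$ we have $\|u_k\|\le C(ke_k)^{1/2}\le Ce_k^{(1-1/\beta)/2}$. Finally $e_k^{2\theta}\le C\Gamma(u_k)\le Cr(u_k)\to0$, which gives the last claim.\qed
\end{pf}

\subsection{Descent between two length scales}
In this subsection and the next, $\bar x$ is a KKT point with $f_0(\bar x)<f_0(x_0)$. All admissible points near $\bar x$ then lie in $\Omega$.

A \emph{base pair} $(p,\nu)$ consists of a point $p\in\cC$ near $0$ and a vector $\nu\ge0$ with $\nu_i\,a_i^Tp=0$ for all $i$. Put
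\[
\eta=\textstyle\sum_i\nu_ia_i,\qquad S_i=\max\{\nu_i,|a_i^Tp|\}.
\]
Note that $-\eta^T(u-p)\ge0$ for $u\in\cC$. For $0\le t<T$, the pair has \emph{gap} $(t,T)$ if $\|\nabla\varphi(p)+\eta\|\le t$ and no $S_i$ lies in the interval $(t,T)$. Informally, no constraint changes its role at distances from $p$ between $t$ and $T$.

\begin{prop}\label{pr:gap}
There are constants $c_1,C>0$ with the following property. Let $(p,\nu)$ have gap $(t,T)$, let $u\in\cC$ be near $0$, and put $R=\|u-p\|$. Suppose that $R+t+s(u)\le c_1T$. Then $|a_i^Tu|\le Ct$ whenever $\nu_i\ge T$, and
\begin{equation}\label{eq:gap}
\varphi(p)-\varphi(u)\le C\big(s(u)^2+t^2+tR+(\|p\|+R)R^2\big).
\end{equation}
If $t=0$, the same bound holds for $|\varphi(p)-\varphi(u)|$. If $\varphi$ is quadratic, the last term can be omitted.
\end{prop}
\begin{pf}
Put $\xi=u-p$, $J=\{i:\nu_i\ge T\}$ and $J'=\{i:a_i^Tu=0\}$. For $i\notin J$ we have $\nu_i\le t$. For $i\in J$ we have $a_i^T\xi=a_i^Tu\le0$. For $i\in J'$ we have $|a_i^T\xi|=|a_i^Tp|\le CR<T$, and hence $|a_i^T\xi|\le t$. Hoffman's lemma \cite{Hof} bounds the distance to a non-empty polyhedron by a constant times the violation of its constraints. So $\xi$ is within $Ct$ of the cone
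\[
E=\{d:\ a_i^Td=0\ (i\in J'),\ a_i^Td\le0\ (i\in J)\}.
\]
There are finitely many pairs $(J,J')$, so all constants are uniform.

Suppose that $a_i^Td<0$ for some $i\in J$ and some unit vector $d\in E$. Choose $d$ depending only on $(J,J')$. Then $\eta^Td\le-cT+Ct$. On the other hand, $|\nabla\varphi(u)^Td|\le s(u)$ and $\|\nabla\varphi(u)+\eta\|\le t+LR$. This is impossible if $c_1$ is small. So each $a_i$ with $i\in J$ is orthogonal to $E$, and
\begin{equation}\label{eq:face}
|a_i^T\xi|\le Ct\qquad(i\in J\cup J').
\end{equation}

Let $\delta=t+(\|p\|+R)R$, or $\delta=t$ if $\varphi$ is quadratic. Taylor's formula gives
\[
\nabla\varphi(u)=-\eta+H\xi+O(\delta),\qquad
\varphi(u)-\varphi(p)=-\eta^T\xi+q(\xi)+O(\delta R).
\]
Let $W$ be the span of the $a_i$ with $i\in J\cup J'$. Since $\dist(\nabla\varphi(u),W)\le s(u)$ and $\dist(\eta,W)\le Ct$, we get $\dist(H\xi,W)\le C(s(u)+\delta)$. Let $\xi_0$ be the orthogonal projection of $\xi$ onto the subspace $\{d\in W^\perp:Hd\in W\}$. The last bound and \eqref{eq:face} give $\|\xi-\xi_0\|\le C(s(u)+\delta)$. Also $q(\xi_0)=0$, and $|\xi^TH\xi_0|\le CtR$ by \eqref{eq:face}. Therefore
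\[
|q(\xi)|=|q(\xi-\xi_0)+\xi^TH\xi_0|\le C\big(s(u)^2+\delta^2+tR\big).
\]
The remaining term $-\eta^T\xi$ is non-negative, and by \eqref{eq:face} it vanishes if $t=0$.\qed
\end{pf}

For points with $\varphi(u)\le\varphi(p)$, define the \emph{depth} $b(u)=(\varphi(p)-\varphi(u))^{1/2}$. The next proposition shows that a descent which has started at scale $t$ is likely to continue up to scale $T$. The ratio $T/t$ may be arbitrarily large.

\begin{prop}\label{pr:cross}
Given $\gamma\in(0,1]$ and $C_0>0$, the following holds for all small $\eps>0$. Let $(p,\nu)$ have gap $(t,T)$ with $0<t<T\le1$ and $\|p\|\le t^\gamma$. Let $z\in\cC$ satisfy $t/\eps\le b(z)<\eps T$ and $\|z-p\|\le C_0b(z)$. Then, with probability at least $\frac12$, the procedure started at $z$ reaches a point $u$ with
\[
b(u)\ge\eps T,\qquad\|u-p\|\le\eps^{1/2}T .
\]
\end{prop}
\begin{pf}
Constants in this proof may depend on $\gamma$ and $C_0$, but not on $\eps$, $t$, $T$ or the base pair. Put $b_l=2^lt/\eps$. For those $l\ge0$ with $b_l<\eps T$, put
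\[
N_l=\min\{b_l/t,\ T/b_l\}^{\gamma/4}\ge1 .
\]
Then $\sum_l1/N_l\le C\eps^{\gamma/4}$ and $N_{l+1}b_{l+1}\ge2^{3/4}N_lb_l$. An iterate of depth below $\eps T$ is in \emph{phase} $l$ if its depth lies in $[b_l,2b_l)$. The depth never decreases. Stop with success when it reaches $\eps T$. Stop with failure when more than $N_l$ steps have been taken within some phase $l$.

Consider an iterate $u$ in phase $l$ before the stop, and put $R=\|u-p\|$. By \eqref{eq:descent}, a step that ends in phase $j$ has length at most $Cb_j$. Hence
\begin{equation}\label{eq:R}
R\le2C_0b_l+C\sum_{j\le l}N_jb_j\le CN_lb_l\le C\eps^{3/4}T .
\end{equation}
We also have $\|\nabla\varphi(u)+\eta\|\le t+LR$ and
\[
\textstyle\sum_i\nu_i|a_i^Tu|=-\eta^T(u-p)\le\varphi(u)-\varphi(p)+tR+LR^2\le tR+LR^2 .
\]
By \eqref{eq:short}, the next step has length at most $C(t+R)$. By induction, all iterates up to and including the stop lie in the coordinate ball and within $\eps^{1/2}T$ of $p$.

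We claim that $r(u)\ge cb_l$. We may assume $r(u)\le b_l$. Then $R'=\|u'-p\|\le CN_lb_l$ and $s(u')\le Cb_l$, so Proposition~\ref{pr:gap} applies to $u'$ for small $\eps$. The definition of $N_l$, together with $T\le1$ and $\|p\|\le b_l^\gamma$, gives
\[
N_lt/b_l\le\eps^{3/4},\qquad\|p\|N_l^2\le\eps^{\gamma/2},\qquad N_l^3b_l\le\eps^{1/4}.
\]
For small $\eps$, \eqref{eq:gap} and \eqref{eq:proj} therefore yield
\[
b_l^2\le\varphi(p)-\varphi(u')\le Cr(u)^2+\tfrac12b_l^2 ,
\]
which proves the claim.

By Proposition~\ref{pr:good}, each good draw in phase $l$ raises $b^2$ by at least $cb_l^2$. So a fixed number $n_0$ of good draws ends the phase. The waiting time for $n_0$ good draws has mean $n_0/\pi_0$. By Markov's inequality, the probability of failure is at most $\sum_ln_0/(\pi_0N_l)\le C\eps^{\gamma/4}\le\frac12$.\qed
\end{pf}

\subsection{Descent at one length scale}
A \emph{frame} is a sequence of base pairs $(p_j,\nu_j)$ with $p_j\to0$, together with positive scales $t_j\to0$, for which the following limits exist:
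\[
g=\lim_j\frac{\nabla\varphi(p_j)+\eta_j}{t_j}\in\R^n,\qquad
\zeta_i=\lim_j\frac{|a_i^Tp_j|}{t_j}\in[0,\infty],\qquad
\lambda_i=\lim_j\frac{\nu_{j,i}}{t_j}\in[0,\infty].
\]
If $\lambda_i>0$, then $a_i^Tp_j=0$ for large $j$, and so $\zeta_i=0$. Let $\cQ_j$ be the set of $w$ for which $p_j+t_jw$ lies in $\cC$ and in the coordinate ball. Put
\begin{gather*}
\Phi_j(w)=\frac{\varphi(p_j+t_jw)-\varphi(p_j)}{t_j^2},\qquad
\Phi(w)=\Big(g-\sum_{\lambda_i<\infty}\lambda_ia_i\Big)^Tw+q(w),\\
\cQ=\{w:\ a_i^Tw\le\zeta_i\text{ for all }i,\quad a_i^Tw=0\text{ if }\lambda_i=\infty\}.
\end{gather*}
Uniformly on bounded sets, $\Phi_j(w)=g^Tw-\eta_j^Tw/t_j+q(w)+o(1)$. Each term $-\nu_{j,i}a_i^Tw$ is non-negative on $\cQ_j$. With Taylor's formula, this gives three facts.
\begin{itemize}
\item[(F1)] $\Phi_j(w)\ge-C\|w\|-L\|w\|^2$ on $\cQ_j$.
\item[(F2)] Suppose that, along a subsequence, $w_j\in\cQ_j$ tends to $w$ and $\Phi_j(w_j)$ is bounded above. Then $w\in\cQ$ and $\Phi(w)\le\liminf\Phi_j(w_j)$.
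\item[(F3)] Each $z\in\cQ$ is a limit of points $z_j\in\cQ_j$ with $\Phi_j(z_j)\to\Phi(z)$. One can take $z_j=(1-\eps_j)z$ with $\eps_j\to0$ slowly.
\end{itemize}

Let the \emph{escape probability} $\omega(u)$ be the probability that the procedure started at $u$ ever attains a cost below $f_0(\bar x)$. Then $\omega(u)=\mathbb E\,\omega(u^+)$, and $\omega(u)=1$ if $\varphi(u)<0$. Define
\[
\cR=\Big\{w:\ \liminf_j\ \inf_{w'\in\cQ_j}\big(\|w'-w\|+\omega(p_j+t_jw')\big)=0\Big\}.
\]
This set consists of the rescaled limits of points from which escape becomes unlikely. It is the zero set of a Lipschitz function, so it is closed.

\begin{prop}\label{pr:steer}
In every frame the following hold.
\begin{itemize}
\item[(i)] If $w\in\cR\cap\cQ$, then along a subsequence there are $w_j\in\cQ_j$ with $\omega(p_j+t_jw_j)\to0$, $\|w_j\|\le\|w\|+1$ and $\limsup\Phi_j(w_j)\le\Phi(w)$.
\item[(ii)] If $\cR$ contains a point outside $\cQ$, then $\cQ\subseteq\cR$.
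\item[(iii)] If $w\in\cR\cap\cQ$, $z\in\cQ$, and $\Phi$ has a negative derivative all along the segment from $w$ to $z$, then $z\in\cR$.
\end{itemize}
\end{prop}
\begin{pf}
Let $w\in\cR$, $z\in\cQ$ and $M\succeq\mu\,\mathrm{Id}$, where $\mu\ge\max\{\sigma,10L\}$. Along a subsequence, choose admissible points $u_j=p_j+t_jw_j$ with $w_j\to w$ and $\omega(u_j)\to0$. Every neighborhood of $M$ has positive probability, and $\mathbb E\,\omega(u_j^+)\to0$. So there are draws $(M_j,\tau_j)$ with $M_j\to M$ whose outcomes satisfy $\omega(u_j^+)\to0$. Inequality \eqref{eq:short} with $\nu=\bar\nu$ gives $u_j^+\to0$. Write $u_j^+=p_j+t_jw_j^+$.

Apply \eqref{eq:compare} with the comparison points $p_j+t_jz_j$ from (F3), subtract the cost at $p_j$, and divide by $t_j^2$. Since $D\psi(\bar x)=\mathrm{Id}$, differences of points in the two coordinate systems agree up to a relative error $o(1)$. By (F1) and $\mu\ge10L$, the $w_j^+$ are bounded. Along a further subsequence they converge to some $w^+$, and $\Phi_j(w_j^+)$ converges. By (F2), $w^+\in\cR\cap\cQ$ and
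\begin{equation}\label{eq:limit}
\Phi(w^+)\le\lim\Phi_j(w_j^+)\le\Phi(z)+\|z-w\|_M^2+C\|z-w\|^2-\tfrac14\|w^+-w\|_M^2 .
\end{equation}
The constant $C$ does not depend on $M$. We now make three choices of $z$ and $M$.

(i) Take $z=w$ and $M=\mu\,\mathrm{Id}$. As $\Phi$ is quadratic, \eqref{eq:limit} gives $\|w^+-w\|<1$ for large $\mu$. The points $w_j^+$ have the required properties.

(ii) Let $w\in\cR\setminus\cQ$ and $z\in\cQ$. Every point of $\cR$ satisfies the inequalities $a_i^Tw\le\zeta_i$. So $w$ violates one of the equalities that define $\cQ$, and the line through $w$ and $z$ meets $\cQ$ only at $z$. Let $\Pi$ be the orthogonal projector onto $(z-w)^\perp$. Take $M=\mu\,\mathrm{Id}+N\Pi$ and let $N\to\infty$. By \eqref{eq:limit}, $w^+$ stays bounded and $\Pi(w^+-w)\to0$. Hence $w^+\to z$, and $z\in\cR$.

(iii) Let $X$ be the set of $w\in\cR\cap\cQ$ with $\nabla\Phi(w)^T(z-w)<0$. It is locally compact. Take any $w\in X$, and let $\Pi$ be as above. Use \eqref{eq:limit} with $M=\mu\,\mathrm{Id}+\mu^3\Pi$ and with $w+(\eps/\mu)(z-w)$ in place of $z$, where $\eps>0$ is small and fixed. For large $\mu$, the vector $\delta=w^+-w$ satisfies
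\[
\nabla\Phi(w)^T\delta+\tfrac\mu8\|\delta\|^2+\tfrac{\mu^3}4\|\Pi\delta\|^2\le-c/\mu .
\]
Thus $\|\delta\|\le C/\mu$, $\|\Pi\delta\|\le C/\mu^2$ and $\nabla\Phi(w)^T(\mu\delta)\le-c$. As $\mu\to\infty$, every cluster point of $\mu\delta$ is therefore a positive multiple of $z-w$. So $z-w$ lies in the contingent (Bouligand tangent) cone of $X$ at $w$.

Nagumo's theorem \cite[Theorem~1.2.1]{Aub} states that if a continuous vector field on a locally compact set lies in the contingent cone at every point, then from every point some solution stays in the set for a positive time. The solutions of $\dot w=z-w$ are unique and move along segments toward $z$. By the hypothesis on the derivative and the closedness of $\cR\cap\cQ$, the solution from the given $w$ stays in $X$ for all time. Hence $z\in\cR$.\qed
\end{pf}

\subsection{Proof of the main theorem}
\begin{pot}
Feasibility and descent follow from Proposition~\ref{pr:step}, and (a) from Proposition~\ref{pr:conv}.

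For each of the finitely many KKT values, consider the event that the cost ever falls below that value. By L\'evy's zero--one law, its conditional probability given the first $k$ draws tends almost surely to its indicator. The cost never falls below $f_0(x^\star)$. By the Markov property, almost surely
\begin{equation}\label{eq:levy}
\omega(u_k)\to0,
\end{equation}
where the coordinates and the function $\omega$ are those of $\bar x=x^\star$. Fix a run that satisfies \eqref{eq:levy} and Proposition~\ref{pr:conv}. We treat it as a deterministic sequence.

\medskip\noindent\emph{Proof of (b).} Suppose that $Av=0$ and $q(v)<0$ for a unit vector $v$.

\emph{Step 1: the scales.} Let $(y_j)$ be the subsequence of $(u_k)$ given by Proposition~\ref{pr:conv}. Put
\[
p_j=y_j',\qquad t_j^0=r(y_j)>0,\qquad\eta_j=(y_j-p_j)/\kappa-\nabla\varphi(y_j)\in N_\cC(p_j).
\]
Writing $\eta_j$ as a non-negative combination of the active $a_i$ gives base pairs $(p_j,\nu_j)$. We have $t_j^0\to0$ and $\|\nabla\varphi(p_j)+\eta_j\|\le Ct_j^0$. After reducing $\gamma$, we may assume $\gamma\le1$ and $\|p_j\|\le(t_j^0)^\gamma$ for large $j$.

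Pass to a subsequence along which $(y_j-p_j)/t_j^0$ tends to a unit vector $w^0$. We may also assume that each of the sequences $1$, $t_j^0$, $\nu_{j,i}$ and $|a_i^Tp_j|$ is positive or identically zero, and that all ratios of the positive ones converge in $[0,\infty]$.

As long as $t_j^l\to0$, let $t_j^{l+1}$ be the minimum of $1$ and of those $S_{j,i}$ for which $S_{j,i}/t_j^l\to\infty$. Then $t_j^{l+1}/t_j^l\to\infty$, and the other $S_{j,i}$ are $O(t_j^l)$. So for some $C_2\ge1$ and all large $j$, the pair $(p_j,\nu_j)$ has gap $(C_2t_j^l,t_j^{l+1})$. Each new scale that tends to zero removes at least one index $i$ from the minimum. The construction therefore ends with a scale that has a positive limit.

Each earlier scale $t^l$ defines a frame, with limit objects $\Phi^l$, $\cQ^l$ and $\cR^l$. Here $g=w^0/\kappa-Hw^0$ for $l=0$, and $g=0$ for $l\ge1$. We prove the following statement by induction on $l$:
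\begin{equation}\label{eq:ind}
\cR^l\text{ contains a point that is not a KKT point of }\min_{\cQ^l}\Phi^l .
\end{equation}
Points outside $\cQ^l$ count as non-KKT points.

\emph{Step 2: the first scale.} By \eqref{eq:levy}, $w^0\in\cR^0$. If $w^0\in\cQ^0$, the derivative of $\Phi^0$ at $w^0$ toward $0\in\cQ^0$ is
\[
-1/\kappa+\sum_{\lambda_i<\infty}\lambda_ia_i^Tw^0<0 .
\]
So \eqref{eq:ind} holds for $l=0$.

\emph{Step 3: from one scale to the next.} Let $w$ be a point as in \eqref{eq:ind}. The set $\cQ^l$ is invariant under translation by multiples of $v$. We claim that, after a possible change of the sign of $v$, there is $z\in\cQ^l$ with $z+\alpha v\in\cR^l$ for all large $\alpha$.

If $w\notin\cQ^l$, this follows from Proposition~\ref{pr:steer}(ii). Otherwise choose $z\in\cQ^l$ with $\nabla\Phi^l(w)^T(z-w)<0$, and choose the sign of $v$ so that $\nabla\Phi^l(w)^Tv\le0$. For large $\alpha$, the function $\Phi^l$ is concave on the segment from $w$ to $z+\alpha v$ and has a negative initial slope. So Proposition~\ref{pr:steer}(iii) applies.

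Note that $\Phi^l(z+\alpha v)/\alpha^2\to q(v)$. For each large $\alpha$, Proposition~\ref{pr:steer}(i) thus gives points $z_j\in\cC$, along a subsequence, with
\[
\omega(z_j)\to0,\qquad\|z_j-p_j\|\le2\alpha t_j^l,\qquad b(z_j)\ge\tfrac12\alpha|q(v)|^{1/2}t_j^l .
\]
Depths are measured from $p_j$. By (F1), $b(z_j)=O(t_j^l)$.

Put $C_0=4|q(v)|^{-1/2}$ and $T_j=t_j^{l+1}$. Fix a small $\eps$, and then take $\alpha$ so large that $b(z_j)\ge C_2t_j^l/\eps$. Proposition~\ref{pr:cross} applies to $z_j$ for large $j$. Along the procedure started at $z_j$, the escape probability is a bounded non-negative martingale. By optional stopping, there are points $\hat u_j\in\cC$ with
\[
\omega(\hat u_j)\le2\omega(z_j)\to0,\qquad
\varphi(\hat u_j)\le\varphi(p_j)-\eps^2T_j^2,\qquad
\|\hat u_j-p_j\|\le\eps^{1/2}T_j .
\]

Suppose that $T_j\to0$, and let $\hat w$ be a cluster point of $(\hat u_j-p_j)/T_j$. By (F2),
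\[
\hat w\in\cR^{l+1}\cap\cQ^{l+1},\qquad\|\hat w\|\le\eps^{1/2},\qquad\Phi^{l+1}(\hat w)\le-\eps^2 .
\]
A quadratic program has finitely many KKT values. Indeed, if two KKT points have the same active set, both gradients are orthogonal to their difference, so the two values agree. The number $\Phi^{l+1}(\hat w)$ is negative and tends to zero with $\eps$, while $\Phi^{l+1}$ and $\cQ^{l+1}$ do not depend on $\eps$. For small $\eps$, the point $\hat w$ is therefore not a KKT point. This proves \eqref{eq:ind} for $l+1$.

The induction reaches the last frame, where $T_j$ has a positive limit. There $\varphi(\hat u_j)<0$ for large $j$, since $\varphi(p_j)\to0$. So $\omega(\hat u_j)=1$, which contradicts $\omega(\hat u_j)\to0$. This proves (b).

\medskip\noindent\emph{Proof of (c).} We need one more almost sure property of the draws. For rational $\rho\in(0,1)$ let $Z_k=\sum_{l\ge0}\rho^{G(k,l)}$, where $G(k,l)$ counts the good draws among iterations $k,\dots,k+l-1$. Its mean is $\sum_l(1-\pi_0+\pi_0\rho)^l<\infty$. Let $k_1<k_2<\cdots$ be the good iterations. Each $Z_{k_j+1}$ has the law of $Z_0$. By Fatou's lemma, almost surely $\liminf_jZ_{k_j+1}<\infty$ for every rational $\rho$. We assume that our run has this property.

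Let $x^\star$ have exponent $\frac12$, and put $e_k=\varphi(u_k)>0$. By Proposition~\ref{pr:good}, there is a rational $\rho\in(0,1)$ such that every late good draw gives $e_{k+1}\le\rho^2e_k$. By \eqref{eq:descent}, for large $k$,
\begin{equation}\label{eq:tail}
\|u_k\|\le C\sum_{j\ge k}e_j^{1/2}\le CZ_ke_k^{1/2}.
\end{equation}
The good draws have positive frequency, so the first inequality gives the linear rate. Suppose now that $x^\star$ is not a local minimizer.

\emph{Step 1: there is $v\in\cK$ with $q(v)<0$.} Any positive scales $t_j\to0$ form a frame with the constant base pair $(0,\bar\nu)$. In this frame $\Phi=q$ and $\cQ=\cK$. Take $y_j\to0$ in $\cC$ with $\varphi(y_j)<0$. For a small fixed $\eps>0$, let $z_j$ minimize
\[
\eps\|z-y_j\|-\max\{-\varphi(z),0\}^{1/2}\qquad\text{over }z\in\cC,\ \|z-y_j\|\le\|y_j\| .
\]
The minimum is negative, so $\varphi(z_j)<0$. If $\|z_j-y_j\|<\|y_j\|$, first-order optimality gives $s(z_j)\le2\eps|\varphi(z_j)|^{1/2}$. This contradicts \eqref{eq:loj} for small $\eps$. So $\|z_j-y_j\|=\|y_j\|$, and $\varphi(z_j)<-\eps^2\|y_j\|^2\le-\eps^2\|z_j\|^2/4$. By (F2) with $t_j=\|z_j\|$, any cluster point $v$ of $z_j/\|z_j\|$ lies in $\cK$ and has $q(v)<0$.

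\emph{Step 2: a direction of approach.} Choose good iterations $k$ along which $Z_{k+1}$ is bounded and $u_k/\|u_k\|\to w$. Use the frame with base pair $(0,\bar\nu)$ and scales $t_k=\|u_k\|$. By \eqref{eq:levy}, $w\in\cR$. Suppose that $w\in\cK$ and $q(w)\le0$. Then \eqref{eq:compare} with $z=t_kw$ gives
\[
e_{k+1}+\tfrac\sigma4\|x_{k+1}-x_k\|^2\le o(t_k^2).
\]
By \eqref{eq:tail}, $t_k\le\|u_{k+1}-u_k\|+\|u_{k+1}\|=o(t_k)$, which is absurd. So either $w\notin\cK$, or $w\in\cK$ and $q(w)>0$.

\emph{Step 3: $\cR\cap\cK$ contains a point where $q<0$.} If $w\notin\cK$, then $v\in\cR$ by Proposition~\ref{pr:steer}(ii). Otherwise $q(w)>0$, and we use Proposition~\ref{pr:steer}(iii).
\begin{itemize}
\item If $w^THv<0$, then $q$ has a negative derivative along the whole ray $w+\alpha v$, $\alpha\ge0$, and tends to $-\infty$ on it.
\item If $w^THv\ge0$, consider the segment from $w$ to $\alpha v$ for small $\alpha>0$. The derivatives of $q$ at its two ends are $\alpha w^THv-2q(w)$ and $2\alpha^2q(v)-\alpha w^THv$. Both are negative, and the derivative is affine along the segment. So $\alpha v\in\cR$.
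\end{itemize}
Proposition~\ref{pr:steer}(i) now gives points with $\varphi<0$ and $\omega\to0$. But $\omega=1$ at such points. This contradiction proves (c).\qed
\end{pot}

Two remarks on the scope of the theorem are in order. First, the initial guess cannot be a KKT point, because \eqref{eq:short} shows that the procedure does not move from one. If only an inadmissible guess is available and its convexified problem has a solution, that solution can serve as $x_0$ unless it is a KKT point. Second, (A2) is stronger than the Mangasarian--Fromovitz condition used for first-order convergence in \cite{BP}. It allows the second-order conditions to be stated with a single Hessian.

\section{Applications and illustrative problems}\label{sec:apps}
\subsection{Problems on which the limit is a local minimizer}
The sufficient conditions for exponent $1/2$ used below are essentially classical \cite{LT,IS,SR}. Short proofs are included.

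\begin{cor}\label{co:min}
Assume (A1)--(A3).
\begin{itemize}
\item[(i)] If $f_0$ is quadratic and the constraints are affine, the iterates almost surely converge linearly to a local minimizer.
\item[(ii)] If all KKT points in $\Omega$ are noncritical, the iterates almost surely converge linearly to a strict local minimizer.
\item[(iii)] If the active gradients are linearly independent throughout $\cD$, then for almost every $\xi\in\R^n$ all KKT points for the cost $f_0(x)-\xi^Tx$ are noncritical.
\end{itemize}
\end{cor}
\begin{pf}
At a KKT point, use Proposition~\ref{pr:gap} with $(p,\nu)=(0,\bar\nu)$ and $t=0$. Let $T$ be the smallest positive multiplier, or $1$ if there is none. For $u\in\cC$ near $0$ with $s(u)\le c_1T/2$, we obtain $u\in\cK$ and
\[
|\varphi(u)|\le C\big(s(u)^2+\|u\|^3\big).
\]
For the other $u$ near $0$, inequality \eqref{eq:loj} is trivial. In case (i) the cubic term is absent, so the exponent is $\frac12$.

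In case (ii) we claim that $s(u)\ge c\|u\|$ near $0$. Otherwise there are non-zero $u_j\to0$ with $s(u_j)=o(\|u_j\|)$, and they lie in $\cK$. We have $N_\cC(u_j)\subseteq N_\cK(u_j)$, and $\nabla\varphi(0)$ is orthogonal to $\cK$. Hence $\dist(-Hu_j,N_\cK(u_j))=o(\|u_j\|)$. A cluster point of $u_j/\|u_j\|$ is then a non-zero KKT point of $\min_\cK q$, a contradiction. So each KKT point is isolated and has exponent $\frac12$. A local minimizer that is an isolated KKT point is strict. Theorem~\ref{th:main}(c) gives (i) and (ii).

For (iii), fix an index set $I$. Consider the map $(x,\nu)\mapsto\nabla_x\cL(x,\nu)$ on the $n$-dimensional manifold $\{x\in\cD:I(x)=I\}\times\R^I$. By Sard's theorem, almost every $\xi$ is a regular value and has no preimage with a zero multiplier. At the corresponding KKT points, $\cK$ is a subspace on which $q$ is non-singular.\qed
\end{pf}

\subsection{Comparison with the deterministic procedure}
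In the planar examples we write $x=(X,Y)$.

\emph{A keep-out zone.} Minimize $\|x-(2,0)\|^2$ subject to $\|x\|^2\ge1$. Keep the cost, linearize the constraint, and start at $(-2,0)$. The deterministic procedure converges along the axis to $(-1,0)$, behind the obstacle. There $H=-4\,\mathrm{Id}$, and the only other KKT point is $(2,0)$. By Theorem~\ref{th:main}(b), the randomized procedure almost surely converges to $(2,0)$.

\emph{A saddle that random initialization does not avoid.} Minimize $\frac12(X^2+4XY-Y^2)$ on $[0,1]^2$. The KKT points are the origin, which is a saddle, and the minimizer $(0,1)$. Keep the constraints, and let $F_0$ be the linearization plus $2\|x-y\|^2$. In the wedge $5Y<2X$, the deterministic procedure maps $(X,Y)$ to $(\frac14(3X-2Y),0)$. It therefore converges to the saddle from one fifth of the square. Damping the step by a fixed factor does not help, since the wedge is convex. The phenomenon is the one found in \cite{NLR}. By Corollary~\ref{co:min}(i), the randomized procedure almost surely converges to $(0,1)$ from every point other than the origin.

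\subsection{The condition on the exponent cannot be dropped}
Minimize $x^3$ on $[-1,1]$ with $F_0=y^3+3y^2\delta+3\delta^2+|\delta|^3$, where $\delta=x-y$. For $y\in(0,1]$, every step lies in $[-y^2/2,0)$. The iterates stay positive and almost surely converge to $0$. This point has exponent $\frac23$ and is not a local minimizer.

The weak condition in Theorem~\ref{th:main}(b) cannot be replaced by the strong one either. Minimize $f_0=X^4+XY-Y^2$ on $[0,1]^2$, with any approximations that satisfy (A3). The strong condition fails at the origin. Call a point \emph{low} if $X>0$, $Y\le X/4$ and $f_0\le2X^4$.

Start at a low point with $X=a$ small. While $a/2\le X\le2a$ and $Y\le a/4$, we have $aY/4\le f_0\le2a^4$, so $Y\le8a^3$. Use \eqref{eq:short} with the multiplier $X-2Y$ on the constraint $Y\ge0$. It shows that the steps are $O(a^2)$. The iterates therefore stay in this box for at least $c/a$ iterations. By \eqref{eq:compare} with $z=(X,0)$, a good draw during that time gives a cost of at most $X^4+O(a^6)$. So it produces another low point.

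Apply Proposition~\ref{pr:good} at the origin with some $\theta\in(\frac12,1)$. The $j$-th low point obtained in this way has $X^4\le f_0\le\bar a_j^4$, where
\[
\bar a_j^4=\big(f_0(x_0)^{1-2\theta}+cj\big)^{-1/(2\theta-1)}.
\]
The probability that the chain of low points ever breaks is at most $\sum_j(1-\pi_0)^{\lfloor c/\bar a_j\rfloor}$. This sum tends to zero as the low point $x_0$ tends to the origin. For such $x_0$, the iterates converge to the origin with probability close to one.

\section{Concluding remarks}
Randomizing the curvature of the convexified cost gives SCP with inner-convex approximations a second-order guarantee, while every iterate remains admissible and the cost keeps decreasing. The limit almost surely satisfies the weak second-order condition. It is a local minimizer when its \L{}ojasiewicz exponent is $1/2$, whether or not strict complementarity holds.

The guarantees are asymptotic, and the constants in the rates depend on the run. No superlinear rate is claimed. No polynomial bound on the number of iterations is claimed either. None should be expected in general, since it is NP-hard even to approximate a local minimizer of a quadratic function over a polytope \cite{AZ}.

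\end{document}
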